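# Euclidean error floors of bilinear Koopman surrogate models with bounded distortion and growth

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how small the residual of a bilinear Koopman surrogate can be made for control-affine systems with $n\ge2$ states and $C^k$ vector fields. The dictionary, its size, and the sampling period are free. We require that the lifted space is Euclidean, that the lifting is bi-Lipschitz with distortion $L$, and that the lifted dynamics amplify errors by at most a fixed, sufficiently large factor per unit time. If $k>n/2+1$, the residual per unit time can be made arbitrarily small at bounded distortion. If $k\le n/2+1$, we construct a single-input system for which it cannot. For $k<n/2+1$ and $n\ge3$, the worst-case floor is $L^{-(n+2)(k-1)/(n+2-2k)+o(1)}$. For $k=n/2+1$, it is $\exp(-L^{n+o(1)})$. The same system admits no strictly positive definite $C^2$ kernel on whose native space the Koopman operators are bounded uniformly in the input.

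## I. INTRODUCTION

Koopman-based control replaces a nonlinear system by a bilinear model in lifted coordinates and treats the mismatch as an uncertainty [1]. The resulting controller designs [2], [3] need a small pointwise bound on the Euclidean norm of the residual. Strässer et al. [4] obtain such a bound for a dictionary of Wendland kernel functions. They replace invariance of the dictionary by Koopman invariance of the reproducing kernel Hilbert space (RKHS), which was established in [5]. This RKHS is a Sobolev space of order at least $(n+3)/2$, where $n$ is the state dimension [6]. Hence, although the system enters the displayed constants of [4] only through Lipschitz and supremum bounds, the invariance argument uses $k>n/2+1$ derivatives of the dynamics. A requirement that grows with $n$ also appears in [7]. It is natural to ask whether another kernel, or a dictionary tailored to the system, removes it.

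The negative results known to us concern exact finite-dimensional embeddings [8] or particular families of spaces, such as Gaussian RKHSs [9] and Sobolev spaces [10]; see also [11]. They leave open what approximate models with arbitrary dictionaries can achieve. The closest result is due to Schölpple and Steinwart [12]. They show that an RKHS with bounded kernel can contain an entire smoothness class only if the smoothness grows proportionally to $n$. This does not settle the question either, since a dictionary for one given system need not contain a smoothness class, or even the coordinate functions.

In this paper, we show that the requirement $k>n/2+1$ is optimal for $n\ge2$. We consider Euclidean surrogates with a bi-Lipschitz lifting and bounded error growth per unit time. For $k\le n/2+1$, we construct one $C^k$ system on which all such surrogates obey an error floor, whatever their dimension and however they were computed. Except for $(n,k)=(2,1)$, a two-scale kernel attains the floor's dependence on the distortion up to logarithms. The same system rules out every strictly positive definite $C^2$ kernel whose RKHS is invariant uniformly in the input.

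The proof uses two classical ideas. One is the Rudin–Shapiro construction [13], which shows that Bernstein's theorem on absolutely convergent Fourier series is sharp [14, Sec. I.6]. The other is averaging a Hilbert space embedding over translations [15].

## II. PRELIMINARIES

This section fixes the class of systems (Section II-A), the admissible surrogates (Section II-B), and the notion of RKHS invariance (Section II-C).

### A. Problem setting

Let $n\ge2$ and $m,k\ge1$ be integers. Let $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be compact convex neighborhoods of the origin. A *$C^k$ system* is
$$\dot x=X_u(x):=f(x)+\sum_{i=1}^m u_ig_i(x),\qquad f(0)=0,\tag{1}$$
where $f,g_i:\mathbb R^n\to\mathbb R^n$ have bounded continuous derivatives of orders $0,\dots,k$. For a sampling period $\Delta t\in(0,1]$, we write $x^+$ for the state reached from $x$ after time $\Delta t$ under the constant input $u$. Unmarked norms are Euclidean or the induced operator norms, $e_l$ is the $l$-th unit vector, and $t_+=\max\{t,0\}$.

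### B. Bilinear surrogate models

As in [4], a surrogate consists of a lifting $\Psi:\mathbb X\to\mathbb R^N$ with $\Psi(0)=0$ and matrices such that
$$\Psi(x^+)=A(u)\Psi(x)+B_0u+r(x,u),\qquad A(u)=A+\sum_{i=1}^m u_iB_i .\tag{2}$$
It has *residual level* $\varepsilon$ if $\|r(x,u)\|\le\varepsilon\Delta t$ whenever $x,x^+\in\mathbb X$ and $u\in\mathbb U$. We divide by $\Delta t$ because even the model $x^+\approx x$ has a residual of order $\Delta t$. Controller design uses proportional bounds
$$\|r(x,u)\|\le\varepsilon\Delta t\,(\|x\|+\|u\|).\tag{3}$$
Since $\mathbb X$ and $\mathbb U$ are compact, lower bounds on the residual level also apply to (3), up to a constant.

**Assumption 1 (Distortion).** For all $x,y\in\mathbb X$, we have $\|x-y\|\le\|\Psi(x)-\Psi(y)\|\le L\|x-y\|$.

The left inequality fixes the scale of $\Psi$, and hence of $r$. It also turns lifted errors into state errors. The state need not be a linear function of $\Psi$.

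**Assumption 2 (Growth).** For some $M\ge1$, we have $\|A(u^{(p)})\cdots A(u^{(1)})\|\le M$ whenever $p\Delta t\le1$ and $u^{(1)},\dots,u^{(p)}\in\mathbb U$.

This is stability in the sense of Lax and Richtmyer [16], and it permits exponentially growing dynamics. Its role is to convert one-step bounds into prediction bounds.

**Lemma 3.** *Let Assumption 2 hold, and let the residual level be $\varepsilon$. Let the input sequence $\mathbf u$ have duration at most $T$ and steer $x$ to $x'$ within $\mathbb X$. Let $S_{\mathbf u}$ be the affine map obtained by iterating $z\mapsto A(u)z+B_0u$ along $\mathbf u$. Then the linear part of $S_{\mathbf u}$ has norm at most $M^{2T+1}$, and*
$$\|\Psi(x')-S_{\mathbf u}\Psi(x)\|\le TM^{2T+1}\varepsilon .$$

*Proof.* A block of $\lfloor1/\Delta t\rfloor$ steps lasts at least $1/2$. Thus every partial product splits into at most $2T+1$ factors of norm at most $M$. The error is a sum of at most $T/\Delta t$ residuals, each multiplied by such a product. ∎

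We define $\mathcal E(L,M)$ as the infimum of the residual level over all $N$, all $\Delta t\in(0,1]$, and all surrogates satisfying Assumptions 1 and 2. It is nonincreasing in $L$ and $M$. Weighted Euclidean norms are included through a linear change of the lifted coordinates.

### C. Koopman-invariant RKHS

Let $\mathbb H$ be the RKHS of a kernel $\kappa$ on $\mathbb R^n$. We call $\mathbb H$ *uniformly invariant* if, for some $\Delta t\in(0,1]$, the Koopman operators $(\mathcal K_u\psi)(x)=\psi(x^+)$ map $\mathbb H$ into itself and $\sup_{u\in\mathbb U}\|\mathcal K_u\|<\infty$.

## III. ERROR FLOORS FOR ARBITRARY DICTIONARIES

We first state the bounds on $\mathcal E$ (Section III-A) and then draw consequences for kernel-based error bounds (Section III-B).

### A. Matching upper and lower bounds

For $k<n/2+1$, define
$$\beta=\frac{(n+2)(k-1)}{n+2-2k}=\frac{nk}{n+2-2k}-1 .$$

**Theorem 4.** *Let $n\ge2$ and $k\ge1$.*

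*(a) For every $C^k$ system there are $M_0,L_0,c,C>0$ such that, for all $M\ge M_0$ and $L\ge L_0$,*
$$\mathcal E(L,M)\le\begin{cases}CL^{-\beta}&\text{if }k<n/2+1,\\ \exp(-cL^n)&\text{if }k=n/2+1,\\ 0&\text{if }k>n/2+1.\end{cases}$$
*In the last case, (3) can also be achieved for every $\varepsilon>0$.*

*(b) Let $k\le n/2+1$ and $(n,k)\ne(2,1)$. There are $\gamma=\gamma(n,k)$ and a $C^k$ system with $g_1$ constant and $g_2=\dots=g_m=0$ that has the following property. For every $M\ge1$ there are $L_0,c,C>0$ such that, for all $L\ge L_0$,*
$$\mathcal E(L,M)\ge\begin{cases}cL^{-\beta}(\log L)^{-\gamma}&\text{if }k<n/2+1,\\ \exp\!\big(-CL^n(\log L)^\gamma\big)&\text{if }k=n/2+1.\end{cases}$$
*In particular, $\mathcal E(L,M)>0$ for all $L,M\ge1$.*

*Proof.* See Appendix A. ∎

The system in (b) is fixed before $L$, $M$, $N$, and $\Delta t$ are chosen. More data, more observables, and faster sampling therefore do not lower the floor. For $C^2$ systems, the exponent is $\beta=5$ if $n=3$ and $\beta=3/2$ if $n=10$. For $C^1$ systems with $n\ge3$, the proof gives $\gamma=8$, so a small residual level $\varepsilon$ requires $L\ge\exp(c\,\varepsilon^{-1/8})$.

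### B. Consequences for kernel-based error bounds

**Corollary 5.** *For $n\ge2$ and $k\ge1$, the following are equivalent.*

1. *$k>n/2+1$.*
2. *For every $C^k$ system there are $L,M$ such that, for every $\varepsilon>0$, some surrogate satisfies Assumptions 1 and 2 and the bound (3).*
3. *Every $C^k$ system has a uniformly invariant RKHS with a strictly positive definite $C^2$ kernel.*
4. *The Wendland RKHS of smoothness degree one is uniformly invariant for every $C^k$ system.*

*Proof.* See Appendix B. ∎

Thus, in the worst case, no strictly positive definite $C^2$ kernel achieves uniform invariance with fewer derivatives than the least smooth kernel allowed in [4]. This holds even if the kernel is adapted to the system. Statements 3 and 4 do not involve Assumptions 1 and 2.

The next result shows that Theorem 4(b) needs both the growth bound and the Euclidean norm.

**Proposition 6.** *Consider any $C^1$ system.*

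*(a) Without Assumption 2, the bound (3) is achievable for every $\varepsilon>0$ with $L=2$ and $N=n(m+2)$.*

*(b) There are $L,M$ such that every residual level $\varepsilon>0$ is achievable under Assumptions 1 and 2, provided that the norm on $\mathbb R^N$ may be chosen freely.*

*Proof.* See Appendix B. ∎

The model in (a) freezes the vector fields at the initial state, so it does not converge over a fixed horizon. This is why we pair the one-step bound with Assumption 2.

**Remark 7.** Theorem 4(b) does not contradict [4], which assumes sufficiently smooth dynamics and makes no claim about growth. It is a worst-case result, and particular rough systems may have exact surrogates. The constructions in Theorem 4(a) use the vector fields and do not optimize the dimension or the number of samples. For $k\le n/2+1$, the upper bounds are proved for the residual level and not for (3).

## IV. WORST-CASE EXAMPLE

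We now construct the system of Theorem 4(b) for arbitrary $n\ge2$ and $k\ge1$. Replacing $\Psi$ by $\Psi(\theta\,\cdot)/\theta$ with $\theta>0$ preserves $L$ and $M$ and divides $\varepsilon$ by $\theta$. After rescaling state and input, we may therefore assume that $\mathbb X$ contains any prescribed cube and that all scalar inputs $u\in[-1,1]$ are admissible. The system is
$$\dot x=f(x)+ue_1.\tag{4}$$
Its drift consists of a rough part, supported in a unit cube, and smooth gates that allow the single input to produce translations in every direction.

*Rough part.* For $j\ge j_0\ge3$, set $h_j=2^{-j}$ and $p_j=\lceil2^j/(j\log^2j)\rceil$. Let $\delta_j$ be the largest power of two not exceeding $h_j^k/(16\log j)$. Choose $j_0$ such that $2n\sum_{j\ge j_0}p_jh_j\le1$.

For each $j\ge j_0$ and $l\in\{1,\dots,n\}$, reserve a slab $I_{jl}\times[0,1]^{n-1}$. The intervals $I_{jl}$ have length $2p_jh_j$ and are placed consecutively in $[0,1]$ in order of increasing $j$. Tile each slab by cubic cells of side $2h_j$, and let $Y_{jl}$ be the set of their centers. Then
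$$P_j:=|Y_{jl}|\asymp\frac{2^{nj}}{j\log^2j},\qquad\delta_j\asymp\frac{2^{-kj}}{\log j}.\tag{5}$$

By [13, Theorem I], there are signs $\varsigma_\nu=\pm1$ with $|\sum_{\nu=1}^P\varsigma_\nu e^{\mathrm i\nu t}|\le5\sqrt P$ for all $P\in\mathbb N$ and $t\in\mathbb R$. Taking products over the coordinates gives signs $\sigma_y$ with
$$\Big|\sum_{y\in Y_{jl}}\sigma_ye^{2\pi\mathrm i\xi\cdot y}\Big|\le5^n\sqrt{P_j}\qquad\text{for all }\xi\in\mathbb R^n.\tag{6}$$
After possibly flipping all signs of a slab, at least half of them equal $+1$.

Fix an even $\varphi\in C_c^\infty(-1,1)$ with $|\varphi|\le1$, $\varphi=1$ on $[-\frac14,\frac14]$, and $\int_0^1\varphi=0$. For $y\in Y_{jl}$, put $\varphi_y(x)=\prod_{i=1}^n\varphi((x_i-y_i)/h_j)$. On the cell of $y$, set $f=0$ if $\sigma_y=-1$. If $\sigma_y=1$, set
$$f=\delta_j\varphi_y\,e_l\quad(l\ge2),\qquad f=\frac{\delta_j\varphi_y}{1-\delta_j\varphi_y}\,e_1\quad(l=1).$$
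These smooth pieces have disjoint supports, and their $C^k$ norms are $O(1/\log j)$. Hence their sum converges in $C^k$.

*Gates.* Fix $\zeta\in C_c^\infty(0,1)$ with $\int\zeta=12$. A gate is a slab $\{t\le x_1\le t+1\}$ on which $f=\pm\zeta(x_1-t)e_l$. An array consists of one gate for each sign and each $l\ge2$.

*Layout.* In the direction of increasing $x_1$, place the cube $[-12,12]^n$, an array, the rough cube (translated along $e_1$), and a second array. Leave gaps of length five between all consecutive cubes and gates. Outside the gates and the rough cube, set $f=0$. Then (4) is a $C^k$ system. We continue to regard $Y_{jl}$ as a subset of $[0,1]^n$.

**Lemma 8.** *For every $\Delta t\in(0,1]$ there are input sequences $\mathbf v_a$ and $\mathbf w_b$, depending measurably on $a\in[0,1]^n$ and $b\in[-10,10]^n$, with the following property. Let $\mathbf 0$ be the zero input of duration $\tau=\Delta t\lceil1/\Delta t\rceil\in[1,2]$. For all $j,l$, all $y\in Y_{jl}$, and all $p\in\{y,\,y\pm h_je_1\}$:*

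1. *The concatenation $(\mathbf v_a,\mathbf w_b)$ steers $p-a$ to $p+b$.*
2. *The concatenation $(\mathbf v_a,\mathbf 0,\mathbf w_b)$ steers $p-a$ to $p+b+\tau\delta_je_l$ if $p=y$ and $\sigma_y=1$, and to $p+b$ otherwise.*

*All these durations and trajectories are bounded by a constant depending only on $n$.*

*Proof.* *a) Crossing the rough cube:* Cut each cell into two halves by the plane $x_1=y_1$. For $u=1$, every trajectory crosses a half-cell in time $h_j$ and leaves it with unchanged $x_2,\dots,x_n$. For $l\ge2$, this holds because $(x_2,\dots,x_n)$ follows an autonomous flow for a total signed time proportional to $\int_0^1\varphi=0$. For $l=1$, it holds because $\mathrm dt/\mathrm dx_1=1-\delta_j\varphi_y$. The trajectory therefore agrees with the free motion $x+te_1$ whenever it enters or leaves a half-cell. By continuity, it also does so beyond the plane where the slabs accumulate.

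*b) Waiting:* For $u=0$, the points $y\pm h_je_1$ and the centers with $\sigma_y=-1$ do not move. A center with $\sigma_y=1$ stays in the region where $\varphi_y=1$, since $\delta_j\le h_j/16$. For $l\ge2$, it moves by $\tau\delta_je_l$. For $l=1$, it moves by $\tau\delta_j(1-\delta_j)^{-1}e_1$, which is the distance covered in time $\tau\delta_j$ under $u=1$. In both cases, once it has left the rough cube under $u=1$, waiting has displaced it by exactly $\tau\delta_je_l$.

*c) Transport:* Crossing a gate in either direction with a constant input $\frac12\le|u|\le1$ adds $\pm12e_l/|u|$ to the state. All points under consideration move together in a set of $x_1$-extent at most two. Hence the input can be switched at sampling instants at which they all lie in the same gap. An array thus realizes any translation of $(x_2,\dots,x_n)$ in $[-12,12]^{n-1}$. Within a gap, one step with a suitable input adjusts $x_1$ by any amount in $[-\Delta t,\Delta t]$.

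The sequence $\mathbf v_a$ crosses the first array with the translation $(a_2,\dots,a_n)$. It then adjusts $x_1$ so that the remaining distance to the rough cube is a multiple of $\Delta t$, and covers this distance with $u=1$. By a), it takes $p-a$ to the copy of $p$ in the rough cube.

The sequence $\mathbf w_b$ leaves the rough cube with $u=1$ and crosses the second array with the translation $2e_2$. It crosses this array backwards with zero translation and passes beside the rough cube. Finally, it crosses the first array backwards with the translation $(b_2-2,b_3,\dots,b_n)$ and moves to the required value of $x_1$. Apart from a bounded number of adjusting steps, both sequences use $|u|\ge\frac12$. All choices can be made piecewise continuous in $a$ and $b$. ∎

We scale the example so that all these trajectories lie in $\mathbb X$.

## V. CONCLUSION

For $n\ge2$, Euclidean bilinear surrogates with bounded distortion and growth reach arbitrarily small residual levels for all $C^k$ systems exactly when $k>n/2+1$. This is the number of derivatives already needed for invariance of the Wendland RKHS of smoothness degree one. At and below the threshold, we determined the worst-case trade-off between residual and distortion up to logarithms, except for $(n,k)=(2,1)$. The rate in that case and the exact logarithmic factors remain open.

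## APPENDIX A. PROOF OF THEOREM 4

Part I proves the upper bounds, and Parts II and III prove the lower bounds. Constants $c,C$ may change from line to line. They may depend on the system, $\mathbb X$, $\mathbb U$, and, in Parts II and III, on $M$. They never depend on $N$, $\Delta t$, $L$, or $\varepsilon$.

**Part I – Two-scale kernel construction:** Rescale so that $\mathbb X\subset(-1,1)^n$. Cut off the vector fields outside this cube and extend them $2\pi$-periodically. For small $\Delta t$, this does not change $x^+$ for $x\in\mathbb X$.

For $K\ge1$, let $X_u^K$ be obtained from $X_u$ by the Fourier multiplier $\chi_0(\xi/K)$, where $\chi_0\in C_c^\infty$ is even and equals one near zero. Then $X_u^K$ is affine in $u$. The corresponding convolution kernel has unit mass and vanishing higher moments, so
$$\|D^i(X_u-X_u^K)\|_\infty\le CK^{i-k}\quad(i\le k),\qquad\|D^iX_u^K\|_\infty\le C_iK^{(i-k)_+}.\tag{7}$$

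*a) Energy estimate:* Let $\ell=n+k+2$ and $1\le R\le K$ with $R\in\mathbb N$. For pairs $\psi=(\psi_1,\psi_2)$ of real trigonometric polynomials, define
$$\|\psi\|_H^2=R^n\sum_{|\alpha|\le\ell+1}R^{-2|\alpha|}\|\partial^\alpha\psi_1\|_{L^2}^2+R^{n-2}\sum_{|\alpha|\le\ell}K^{-2(|\alpha|-k)_+}\|\partial^\alpha\psi_2\|_{L^2}^2,$$
$$\mathcal L_u\psi=\big(X_u^R\cdot\nabla\psi_1,\ \ X_u^K\cdot\nabla\psi_2+(X_u^K-X_u^R)\cdot\nabla\psi_1\big).$$
The two components of $\mathcal L_u\psi$ add up to $X_u^K\cdot\nabla(\psi_1+\psi_2)$. We claim that
$$\langle\mathcal L_u\psi,\psi\rangle_H\le C\|\psi\|_H^2\tag{8}$$
with $C$ independent of $R$ and $K$.

Apply $\partial^\alpha$ with $|\alpha|=j$ to $\mathcal L_u\psi$ and use the Leibniz rule. The terms $X_u^R\cdot\nabla\partial^\alpha\psi_1$ and $X_u^K\cdot\nabla\partial^\alpha\psi_2$ are controlled by the identity $\int(X\cdot\nabla\phi)\phi=-\frac12\int(\operatorname{div}X)\phi^2$. Every other term has $i$ derivatives on a vector field and $j-i+1$ derivatives on $\psi_1$ or $\psi_2$. By (7), $\|D^i(X_u^K-X_u^R)\|_\infty\le CR^{-(k-i)_+}K^{(i-k)_+}$. The weighted $L^2$ norm of each such term is at most $C\|\psi\|_H$, because for the three products in $\mathcal L_u$ we have, respectively,
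$$\begin{aligned}R^{-j}R^{(i-k)_+}&\le R^{-(j-i+1)}&&(1\le i\le j),\\ K^{-(j-k)_+}K^{(i-k)_+}&\le K^{-(j-i+1-k)_+}&&(1\le i\le j),\\ R^{-1}K^{-(j-k)_+}R^{-(k-i)_+}K^{(i-k)_+}&\le R^{-(j-i+1)}&&(0\le i\le j).\end{aligned}$$
This proves (8).

*b) Lifting:* The norm is diagonal in the Fourier basis. It has the form $\|\psi\|_H^2=\sum_\xi\big(|\hat\psi_1|^2/w_1^2+|\hat\psi_2|^2/w_2^2\big)$ with
$$w_1\asymp R^{-n/2}\Big(1+\frac{\|\xi\|}R\Big)^{-\ell-1},\qquad w_2\asymp R^{1-n/2}(1+\|\xi\|)^{-k}\Big(1+\frac{\|\xi\|}K\Big)^{k-\ell}.$$
For $d\ge R$, let $H_d$ be the space of pairs with frequencies $\|\xi\|_\infty\le d$, identified isometrically with $\mathbb R^N$. The orthogonal projection $\Pi$ onto $H_d$ is Fourier truncation. Define $\Phi(x)\in H_d$ by $\langle\Phi(x),\psi\rangle_H=\psi_1(x)+\psi_2(x)$ for $\psi\in H_d$. Then
$$\|\Phi(x)-\Phi(y)\|^2=\sum_{\|\xi\|_\infty\le d}(w_1^2+w_2^2)\,|e^{\mathrm i\xi\cdot(x-y)}-1|^2 .$$
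Summing $\|\xi\|^2(w_1^2+w_2^2)$ gives
$$\operatorname{Lip}(\Phi)^2\le CR^2+CR^{2-n}\cdot\begin{cases}K^{n+2-2k}&\text{if }k<n/2+1,\\ \log(2K)&\text{if }k=n/2+1,\\ 1&\text{if }k>n/2+1.\end{cases}\tag{9}$$

For a lower bound, keep only the terms with $w_1$ and $\|\xi\|_\infty\le R$. They contribute at least $c\big(1-\prod_l\mathcal D(x_l-y_l)\big)$, where $\mathcal D(t)=\frac1{2R+1}\sum_{|\nu|\le R}e^{\mathrm i\nu t}$. Pairing adjacent summands gives $|\mathcal D(t)|\le1-\frac23(1-\cos\frac t2)$ for $|t|\le2$. Hence $\|\Phi(x)-\Phi(y)\|\ge c\|x-y\|$ on $\mathbb X$.

*c) Surrogate:* Let $\mathcal A_u=(\Pi\mathcal L_u|_{H_d})^\top$ and $\rho(x,u)=D\Phi(x)X_u(x)-\mathcal A_u\Phi(x)$. For $\psi\in H_d$,
$$\langle\rho(\cdot,u),\psi\rangle_H=(X_u-X_u^K)\cdot\nabla(\psi_1+\psi_2)+(I-\Pi)\big[X_u^K\cdot\nabla(\psi_1+\psi_2)\big].$$
For $\|\psi\|_H\le1$, the function in brackets is bounded in the Sobolev space of order $\ell-1>n/2+1$, independently of $d$. Its Fourier tail therefore tends to zero in $C^1$, uniformly in $\psi$ and $u$. Since the tail is affine in $u$, we obtain, for fixed $R$ and $K$,
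$$\rho=D\Phi\,(X_u-X_u^K)+o(1)\quad\text{in }C^1(\mathbb X\times\mathbb U)\text{ as }d\to\infty.\tag{10}$$

Now set
$$\Psi=\Phi-\Phi(0),\qquad A(u)=I+\Delta t\,\mathcal A_u,\qquad B_0u=\Delta t\,(\mathcal A_u-\mathcal A_0)\Phi(0).\tag{11}$$
Since $f(0)=0$, we have $r(0,0)=0$. For fixed $d$ and $\Delta t\to0$,
$$r/\Delta t\to\rho-\rho(0,0)\quad\text{in }C^1(\mathbb X\times\mathbb U).\tag{12}$$
By (8), $\|A(u)\|^2\le1+2C\Delta t+\Delta t^2\|\mathcal A_u\|^2\le1+(2C+1)\Delta t$ for small $\Delta t$. Thus Assumption 2 holds with some $M_0$ independent of $R$, $K$, and $d$. Choose first $d$ large and then $\Delta t$ small, and multiply $\Psi$ and $B_0$ by a constant. We obtain distortion $C\operatorname{Lip}(\Phi)$ and residual level $C\operatorname{Lip}(\Phi)K^{-k}$.

*d) Parameters:* If $k<n/2+1$, take $K=R^{n/(n+2-2k)}\ge R$. If $k=n/2+1$, take $K=\exp(R^n)$. In both cases (9) gives $\operatorname{Lip}(\Phi)\le CR$, and $R=\lfloor cL\rfloor$ yields the claim.

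If $k>n/2+1$, take $R=1$. Then $\|D\Phi\|\le C$, and summing $\|\xi\|^4(w_1^2+w_2^2)$ gives $\|D^2\Phi\|\le CK$. By (7), (10), and (12), $r/\Delta t$ has Lipschitz constant at most $CK^{1-k}$ on the convex set $\mathbb X\times\mathbb U$. Since $r(0,0)=0$, letting $K\to\infty$ gives (3) for every $\varepsilon>0$. This proves (a).

**Part II – Bounding the increments of an arbitrary lifting:** Consider system (4) and a surrogate with residual level $\varepsilon$ that satisfies Assumptions 1 and 2. Let $Q=[-2,2]^n$, let $\bar\Psi$ be the mean of $\Psi$ over $Q$, and set $\omega=\|\Psi-\bar\Psi\|_{L^2(Q)}$. In this part, $\hat V(\xi)=\int V(x)e^{-2\pi\mathrm i\xi\cdot x}\,\mathrm dx$.

*a) Effect of waiting:* Let $E_a$ be the linear part of $S_{\mathbf v_a}$, and let $F_b$ be the linear part of $S_{\mathbf w_b}S_{\mathbf 0}-S_{\mathbf w_b}$. By Lemma 3, $\|E_a\|,\|F_b\|\le C$. Write
$$\Delta_j\Psi(x)=\Psi(x)-\tfrac12\Psi(x+h_je_1)-\tfrac12\Psi(x-h_je_1).$$
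Apply Lemma 3 to the two concatenations of Lemma 8 and subtract. Then combine the results for $p=y$ and $p=y\pm h_je_1$ with the weights $1,-\frac12,-\frac12$. The constant parts of the affine maps cancel, and for $y\in Y_{jl}$ we obtain
$$\Big\|\mathbb 1_{\{\sigma_y=1\}}\big[\Psi(y+b+\tau\delta_je_l)-\Psi(y+b)\big]-F_bE_a\,\Delta_j\Psi(y-a)\Big\|\le C\varepsilon.\tag{13}$$

*b) Averaging over $a$:* Let $\chi$ be a smooth cutoff with values in $[0,1]$ that is supported in $Q$ and equals one on $[-1,1]^n$. Set
$$\Theta=\chi\,(\Psi-\bar\Psi),\qquad\Xi(x)=\int_{[0,1]^n}E_a\Theta(x-a)\,\mathrm da .$$
Then $\|\Theta\|_{L^2}\le\omega$ and $\|\partial_1\Theta\|_{L^2}\le CL$. The points $p-a$ lie in $[-1,1]^n$. Hence, after averaging over $a$, (13) holds with $\Delta_j\Xi(y)$ in place of $E_a\Delta_j\Psi(y-a)$.

For $v\in\mathbb C^N$, the function $v^\top\Xi$ is the convolution of $a\mapsto\mathbb 1_{[0,1]^n}(a)\,v^\top E_a$ with $\Theta$. The first factor has $L^2$ norm at most $C\|v\|$. The Cauchy–Schwarz inequality and Plancherel's theorem give
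$$\int|v^\top\hat\Xi(\eta)|\,\mathrm d\eta\le C\omega\|v\|,\qquad\int|\eta_1|\,|v^\top\hat\Xi(\eta)|\,\mathrm d\eta\le CL\|v\|.\tag{14}$$
These constants do not depend on $N$ because the norm is Euclidean.

*c) Averaging over $b$ and $y$:* Let $V:\mathbb R^n\to\mathbb R^N$ be continuous and supported in $[-9,9]^n$, with $\hat V\in L^1$. Set $\mu_j(\eta)=1-\cos(2\pi h_j\eta_1)$ and
$$q_j(V)=\int_{[-10,10]^n}\iint\big|\hat V(\xi)^\top F_b\,\hat\Xi(\eta)\big|\,\mu_j(\eta)\,\mathrm d\eta\,\mathrm d\xi\,\mathrm db .$$
We have $0\le\mu_j\le2$ and $\sum_j2^j\mu_j(\eta)\le C\sum_j\min\{2^{-j}\eta_1^2,2^j\}\le C|\eta_1|$. Thus (14) with $v=F_b^\top\hat V(\xi)$ gives
$$q_j(V)\le C\omega\|\hat V\|_{L^1},\qquad\sum_j2^jq_j(V)\le CL\|\hat V\|_{L^1}.\tag{15}$$

By Fourier inversion,
$$\sum_{y\in Y_{jl}}\sigma_yV(y+b)^\top F_b\Delta_j\Xi(y)=\iint\hat V(\xi)^\top F_b\hat\Xi(\eta)\,\mu_j(\eta)\,e^{2\pi\mathrm i\xi\cdot b}\sum_{y\in Y_{jl}}\sigma_ye^{2\pi\mathrm i(\xi+\eta)\cdot y}\,\mathrm d\eta\,\mathrm d\xi .$$
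By (6), the integral of this expression over $b$ has modulus at most $5^n\sqrt{P_j}\,q_j(V)$.

Now multiply the averaged form of (13) by $\sigma_yV(y+b)^\top$, sum over $y\in Y_{jl}$, and integrate over $b$. At least $P_j/2$ centers have $\sigma_y=1$. Each of them contributes the same integral, because $y+b$ sweeps the whole support of $V$. Therefore,
$$\Big|\int V^\top\big[\Psi(\cdot+\tau\delta_je_l)-\Psi\big]\Big|\le C\varepsilon\|V\|_{L^1}+\frac{C\,q_j(V)}{\sqrt{P_j}} .$$

The right-hand side is unchanged when $V$ is translated. Let $s_i=\tau2^{-i}$ with $i\ge0$, and let $j\ge\max\{i,j_0\}$. Then $2^{-i}/\delta_j$ is an integer. For $V$ supported in $[-7,7]^n$, a telescoping sum with this many terms gives
$$\Big|\int V^\top\big[\Psi(\cdot+s_ie_l)-\Psi\big]\Big|\le\frac{C2^{-i}}{\delta_j}\Big(\varepsilon\|V\|_{L^1}+\frac{q_j(V)}{\sqrt{P_j}}\Big).\tag{16}$$

*d) Choice of $V$:* Let $\Lambda(x)=\prod_l(1-|x_l|)_+$ and define the local averages
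$$z_i(\nu)=s_i^{-n}\int\Lambda(x/s_i-\nu)\,\Psi(x)\,\mathrm dx .$$
Fix $i$ and $l$. For $\nu\in\mathbb Z^n$ with $\|s_i\nu\|_\infty\le5$, set $c_\nu=z_i(\nu+e_l)-z_i(\nu)$. With sums over these $\nu$, define
$$D_{il}^2=s_i^n\sum_\nu\|c_\nu\|^2,\qquad V(x)=\sum_\nu c_\nu\Lambda(x/s_i-\nu).$$
The left-hand side of (16) equals $D_{il}^2$, and $\|V\|_{L^1}\le CD_{il}$. The function $\hat\Lambda$ is nonnegative, and its integer translates sum to one. Hence
$$\|\hat V\|_{L^1}=\int_{[0,1]^n}\Big\|\sum_\nu c_\nu e^{-2\pi\mathrm i\nu\cdot t}\Big\|\,\mathrm dt\le s_i^{-n/2}D_{il}.$$

We normalize $q_j(V)$ according to (15), insert (5) into (16), divide by $D_{il}$, and sum over those $l$ with $D_{il}\ne0$. With $D_i=\sum_lD_{il}$, this shows that for each $i\ge0$ there are numbers $q_{ij}\ge0$ with
$$q_{ij}\le\omega,\qquad\sum_j2^jq_{ij}\le L,\tag{17}$$
such that, for all $j\ge\max\{i,j_0\}$,
$$D_i\le C\varepsilon\,2^{kj-i}\log j+C\,2^{(n/2-1)i+(k-n/2)j}\sqrt j\,(\log j)^2\,q_{ij}.\tag{18}$$

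*e) Summing over scales:* Let $Z_i(x)=z_i(\lfloor x/s_i\rfloor)$. Then $\|\Psi-Z_I\|\le CL2^{-I}$ on $Q$ for every $I\ge0$.

The identity $\Lambda(x/2)=\sum_{\nu'\in\{-1,0,1\}^n}2^{-\|\nu'\|_1}\Lambda(x-\nu')$ shows that $z_{i-1}(\nu)$ is a convex combination of the values of $z_i$ on the block $2\nu+\{-1,0,1\}^n$. For $\nu=\lfloor x/s_{i-1}\rfloor$, this block contains $\lfloor x/s_i\rfloor$. So $\|Z_i(x)-Z_{i-1}(x)\|$ is at most the sum of the norms of the nearest-neighbor differences of $z_i$ in the block. For $x\in Q$, all these differences occur in $D_i$, and the blocks have bounded overlap. Thus $\|Z_i-Z_{i-1}\|_{L^2(Q)}\le CD_i$. Likewise, $\|Z_0-z_0(0)\|_{L^2(Q)}\le CD_0$. Since $\bar\Psi$ is the best constant approximation of $\Psi$ in $L^2(Q)$,
$$\omega\le CL2^{-I}+C\sum_{i=0}^ID_i .\tag{19}$$

**Part III – Choice of scales:** The left inequality of Assumption 1 gives
$$\omega^2=\frac1{2|Q|}\iint_{Q\times Q}\|\Psi(x)-\Psi(y)\|^2\,\mathrm dx\,\mathrm dy\ge\int_Q\|x\|^2\,\mathrm dx\ge1 .$$
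Choose $I$ with $L\le2^I\le CL$ such that the first term in (19) is at most $1/2$. Then
$$1\le\omega\le C\sum_{i=0}^ID_i.\tag{20}$$
For each $i\le I$, we now choose $j$ in (18). We take $L$, and hence $I$, to be large, so that $j\ge j_0$ in every case.

*a) Case $2\le k<n/2+1$:* Let $\lambda=n/2+1-k\in(0,n/2-1]$ and
$$j=\big\lceil\big(I+(n/2-1)i+3\log_2I\big)/\lambda\big\rceil .$$
Then $i\le j\le CI$. Using $q_{ij}\le2^{I-j}$ and $\sqrt j\log^2j\le Cj$, the second term in (18) is at most $CI^{-2}$. Moreover, $k(n/2-1)/\lambda\ge1$, so the unrounded value of $kj-i$ is largest at $i=I$. This gives $2^{kj-i}\le C2^{\beta I}I^{3k/\lambda}$. Now (20) yields
$$1\le C\varepsilon\,2^{\beta I}I^{2+3k/\lambda}+C/I,$$
which is the claim with $\gamma=2+3k/\lambda$.

*b) Case $k=1$, $n\ge3$:* Take $j=i+\lceil6\log_2I\rceil$ and use $q_{ij}\le\omega$. Then
$$D_i\le CI\big(\varepsilon2^{j-i}+2^{-(n/2-1)(j-i)}\omega\big)\le C\varepsilon I^7+C\omega I^{-2}.$$
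By (20), $\omega\le C\varepsilon I^8+C\omega/I$. For large $I$, the last term can be absorbed on the left, and we obtain $\varepsilon\ge cI^{-8}$. This is the claim, since $\beta=0$.

*c) Case $k=n/2+1$:* Let $J=2^{nI}I^8$. By (17), some $j\in[J,2J]$ satisfies $2^jq_{ij}\le2^I/J$. For this $j$, the second term in (18) is at most $C2^{nI/2}J^{-1/2}\log^2J\le CI^{-2}$. Hence $1\le C\varepsilon I^22^{2kJ}+C/I$, and so $\varepsilon\ge\exp(-CL^n\log^8L)$.

Finally, positivity of $\mathcal E(L,M)$ for small $L$ follows from monotonicity in $L$. ∎

## APPENDIX B. PROOFS OF COROLLARY 5 AND PROPOSITION 6

*Proof of Corollary 5.* Statements 1 and 2 are equivalent by Theorem 4. For $(n,k)=(2,1)$, we use the example for $(n,k)=(2,2)$, which is also a $C^1$ system.

Suppose statement 1 holds. Since $k$ is an integer, $k\ge(n+3)/2$. The maps $x\mapsto x^+$ are $C^k$ diffeomorphisms. Their derivatives of orders $1,\dots,k$ and the reciprocals of their Jacobian determinants are bounded uniformly in $u$. Hence $\mathcal K_u$ is uniformly bounded on $L^2(\mathbb R^n)$ and $H^k(\mathbb R^n)$, and by interpolation on $H^{(n+3)/2}(\mathbb R^n)$, cf. [5]. By [6, Theorem 10.35], this space is the Wendland RKHS of smoothness degree one, up to equivalent norms. This gives statement 4. Statement 4 implies statement 3, because this kernel is $C^2$ and strictly positive definite.

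It remains to refute statement 3 for $k\le n/2+1$. Suppose system (4) has such an RKHS $\mathbb H$. Then $\mathbb H$ is separable, and $\Psi(x)=\kappa(x,\cdot)$ is Lipschitz on $\mathbb X$ because $\kappa$ is $C^2$. We have $\Psi(x^+)=\mathcal K_u^*\Psi(x)$. Together with the uniform bound, this identity shows that $u\mapsto\mathcal K_u^*$ is strongly continuous. Since $\Delta t$ is fixed, $A(u)=\mathcal K_u^*$ satisfies Assumption 2.

Part II of Appendix A does not use finite dimension, affinity in $u$, the normalization $\Psi(0)=0$, or the lower Lipschitz bound. It therefore applies with $\varepsilon=0$. By (17), $\liminf_j2^jq_{ij}\sqrt j\log^2j=0$, so (18) gives $D_i=0$ for all $i$. Letting $I\to\infty$ in (19) gives $\omega=0$. Thus $\kappa(x,\cdot)$ does not depend on $x\in Q$, which contradicts strict positive definiteness. ∎

*Proof of Proposition 6.* (a) Take
$$\Psi(x)=\big(x,\ \Delta t\,f(x),\ \Delta t\,(g_1(x)-g_1(0)),\ \dots,\ \Delta t\,(g_m(x)-g_m(0))\big).$$
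The Euler step $x+\Delta t\,X_u(x)$ has the form (2) in $(\Psi(x),u)$. Use it to update the first block, and keep the other blocks constant. On a sampling interval, $\|x(t)-x\|\le C\Delta t(\|x\|+\|u\|)$. Hence $\|r\|\le C\Delta t^2(\|x\|+\|u\|)$, and the distortion tends to one as $\Delta t\to0$.

(b) We use the periodic setting of Part I and (7) with $k=1$. Equip the real trigonometric polynomials of degree at most $d$ with the norm
$$\|\psi\|_*=\|\psi\|_\infty+\|\nabla\psi\|_\infty+K^{-1}\|\nabla^2\psi\|_\infty .$$
Let the lifted space be the dual space, and let $\Phi(x)$ be evaluation at $x$. Then $\Phi$ is 1-Lipschitz. Testing with $\sin x_l$ gives a lower Lipschitz bound on $\mathbb X$ that is independent of $K$ and $d$.

Choose a simplex containing $\mathbb U$, with vertices $u^0,\dots,u^m$ and barycentric coordinates $\theta_i(u)\ge0$. Let $\mathcal J$ be the Fejér operator of degree $d$. With $\vartheta=K^{-2}$, define
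$$\mathcal T_i\psi=\mathcal J\big[\psi\circ(\mathrm{id}+\vartheta X^K_{u^i})\big],\qquad\mathcal L_u=\frac1\vartheta\Big(\sum_{i=0}^m\theta_i(u)\mathcal T_i-I\Big).$$
The operator $\mathcal J$ averages translates, so it does not increase $\|\cdot\|_*$. The chain rule and (7) then give $\|\mathcal T_i\|_*\le1+C\vartheta$. For $\Delta t\le\vartheta$, the operator $I+\Delta t\mathcal L_u$ is a convex combination of $I$ and the $\mathcal T_i$, with total weight $\Delta t/\vartheta$ on the latter. Its norm is therefore at most $1+C\Delta t$.

Fejér means converge uniformly on bounded sets of Lipschitz functions. Together with Taylor's formula and (7), this gives, for $d$ large,
$$\|\mathcal L_u\psi-X_u\cdot\nabla\psi\|_\infty\le C(\vartheta K+K^{-1})\|\psi\|_*\le CK^{-1}\|\psi\|_* .$$
Now apply (11) and (12) with $\mathcal A_u=\mathcal L_u^\top$, and rescale $\Psi$ and $B_0$ by a constant. For small $\Delta t$, the residual level is at most $C/K$, while $L$ and $M$ do not depend on $K$. ∎
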